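# On the Computational Threshold of Graph Matching Using Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers efficient matching of two correlated Erdős–Rényi graphs on $n$ vertices when each vertex of the second graph comes with an *ambiguity set*, a shortlist of candidate labels. Let $\rho^2$ be the $\chi^2$-information between corresponding edges. A tree-counting strategy is shown to recover every label from arbitrary ambiguity sets of size at most $L$ whenever $e\,n\rho^2\ge(1+\delta)L$ and polylogarithmic side conditions hold. It uses $n^{o(1)}$ matrix multiplications. For random ambiguity sets, the constant $e$ is shown to be optimal for low-degree polynomials, and the best low-degree accuracy below the threshold is determined asymptotically. Sharp thresholds are also derived for unequally popular labels and for symmetrically correlated ambiguity sets.

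## I. Introduction

Graph matching asks for the hidden correspondence between the vertices of two correlated graphs. For correlated Erdős–Rényi (ER) graphs, what is possible and what is efficiently possible appear to be far apart. At edge density $1/2$, exhaustive search succeeds once the squared correlation $\rho^2$ exceeds $(4+\delta)\log n/n$ [2]. The polynomial-time algorithms of [3], [4] need $\rho$ bounded away from zero, and [5] gives evidence that weak correlation is computationally hard.

Side-information can narrow this gap. It has been studied in the form of seeds [6], partially correct seeds [7] and vertex attributes [8]–[10]. Polynomially small correlation is reached in [8] by counting trees of depth two, under conditions with polynomial slack.

Shariatnasab, Shirani, Garg and Erkip [1] introduced ambiguity sets and derived information-theoretic conditions for matching with them. Their typicality strategy searches over all labelings consistent with the sets. One of their motivating applications is a coarse matcher that produces shortlists for a fine matcher. This raises the question of how short the lists must be for the second stage to be fast.

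This paper answers that question, with the exact constant, for the three models of [1] that go beyond seeds.

| Ambiguity sets | Threshold |
|---|---|
| Equiprobable, with inclusion probability $p$ | $e\rho^2=p$ |
| Random inclusion probability $P$ for each label | $e\rho^2\,\mathbb E(1/P)=1$ |
| Symmetrically correlated, with correlation $\nu$ | $e(\rho^2+\nu^2)=p$ |

The contributions are as follows:

- Above the threshold, a polynomial-time strategy recovers all labels (Theorems 2–5). The guarantee extends to worst-case ambiguity sets and to weighted lists that often miss the true label.
- Below the threshold, low-degree polynomials fail (Theorem 6). For $p=n^{-a}$ with $0<a<1$, this holds up to degree $n^{\Omega(1)}$.
- For independent sets, the converse is attained (Theorem 7). Below the threshold, the graphs improve the low-degree accuracy by an explicit factor smaller than $e$.

The converse is an unconditional statement in the low-degree estimation framework of [11]. It is evidence of hardness, not a proof of hardness for all algorithms. The earlier low-degree estimation bounds for latent permutations in [12], [13] locate thresholds up to polylogarithmic factors.

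Several ideas come from earlier work. The constant $e$ appears for planted cliques and submatrices in [14], [15]. Sohn and Wein [16] proved its low-degree optimality for submatrices with a product prior, using a dual certificate that avoids the planted vertices. The converse below builds on that idea. Cancellations in powers of $1/n$ for random permutations are used in [12], [17]. Tree counts for matching are used in [3], [8], and color coding is from [18]. The additional difficulties here are that the prior is not a product, and that different candidate matches reuse the same edges.

*Notation:* $[n]=\{1,\dots,n\}$. Logarithms are natural. $\|M\|_F$ is the Frobenius norm, and $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$.

## II. Problem Formulation

Vertex $s$ of the second graph has the unknown label $\sigma(s)$, where $\sigma$ is a permutation of $[n]$. Let $X_{ij}$ be the attribute of the edge between labels $i,j$ in the first graph. Let $Y_{st}$ be that of the edge between vertices $s,t$ in the second.

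**Definition 1 (Correlated ER Graphs).** Given $\sigma$ and the side-information, the pairs $(X_{\sigma(s)\sigma(t)},Y_{st})$, $s<t$, are independent with a known law $P_{X,Y}$. This law may depend on $n$, but the number $\ell$ of attributes is fixed. Put
$$K(x,y)=\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)}-1,\qquad \rho^2=\sum_{x,y}P_X(x)P_Y(y)K(x,y)^2 .$$
Let $q>0$ be the smallest value of $P_X$ and $P_Y$.

One always has $\rho^2<\ell$. For binary edges, $\rho^2$ is the squared correlation coefficient.

**Definition 2 (Ambiguity Sets).** Each set $\mathcal L_s\subseteq[n]$ contains $\sigma(s)$. Write $B_{si}=\mathbf 1(i\in\mathcal L_s)$. In the following models $\sigma$ is uniform, and the laws are conditional on $\sigma$.

- *Independent sets:* the $B_{si}$ with $i\ne\sigma(s)$ are independent Bernoulli$(p_i)$ variables. The sets are *equiprobable* if all $p_i=p$.
- *Symmetric sets:* all $p_i=p$, and the pairs $(B_{s,\sigma(t)},B_{t,\sigma(s)})$, $s<t$, are independent. Each pair has Bernoulli$(p)$ marginals and correlation coefficient $\nu\ge0$.

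Set $\nu=0$ for independent sets, and define
$$\kappa_0=\frac1n\sum_i\frac1{p_i},\qquad \omega=\min_i\min\Big(np_i,\frac1{p_i}\Big),\qquad \omega_1=n\kappa_0q\rho\,\min_ip_i .$$
For equiprobable sets, $\kappa_0=1/p$ and $\omega_1=nq\rho$.

**Definition 3 (Hint).** Let $R\ge1$. A $(\kappa,\epsilon,R)$-*hint* is a matrix $M\in[0,\epsilon]^{n\times n}$, formed from the side-information, whose row and column sums are at most $R$ and which satisfies
$$\|M\|_F^2\le\kappa=\sum_sM_{s,\sigma(s)} .$$
Put $\lambda=\kappa\rho^2$ and $\omega_M=\min\{\kappa,\ \kappa\rho^2/\epsilon,\ \kappa q\rho/\epsilon\}$.

**Definition 4 (Low-Degree Accuracy).** A function of $(X,Y,B)$ has degree at most $D$ if it is a sum of functions that each depend on at most $D$ entries. Taking the infimum over such functions, let
$$\mathsf{Acc}_D=n-\inf_{(f_{si})}\sum_{s,i}\mathbb E\big(f_{si}-\mathbf 1(\sigma(s)=i)\big)^2 .$$

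Without a degree restriction, this is the expected number of correct labels in a sample from the posterior.

## III. Weighted Counts of Trees

A *cell* $z=(s,i)$ has *row* $s$ and *column* $i$. It is *true* if $\sigma(s)=i$, and $\sigma$ is identified with its set of true cells. A *link* joins cells $(s,i)$ and $(t,j)$ with $s\ne t$ and $i\ne j$. Its weight is $K(X_{ij},Y_{st})$. This weight has mean $\rho^2$ when both cells are true. For a typical other link it has mean zero and variance $\rho^2$.

**Definition 5 (Candidate Tree).** A candidate tree $T$ rooted at a cell $o$ is a tree of cells with distinct rows and distinct columns. Its weight $w(T)$ is $\prod_{z\ne o}M_z$ times the product of its link weights. It is *true* if all its cells, including $o$, are true. It is a $(k,d)$-*tree* if it has $k$ links, maximum degree at most $d$, and root degree one.

Let $k!\,\alpha_k$ be the number of trees on $\{0,\dots,k\}$ with maximum degree at most $d$ in which $0$ is a leaf. For a family $\mathcal T$ of $(k,d)$-trees rooted at $o$, put
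$$W_o=\sum_{T\in\mathcal T}w(T),\qquad \mu_o=\sum_{T\in\mathcal T\text{ true}}\mathbb E\,w(T),\qquad m=\alpha_k\lambda^k .$$
For the full family, both the signal at a true root and the leading noise variance are about $m$. For large $d$, the growth rate of $\alpha_k$ is close to $e$. This is the source of the threshold.

**Theorem 1.** Fix $\ell$, $R$ and $\delta>0$, and let $k=\lceil4\log\log n/\log(1+\delta/2)\rceil$. There are constants $d,C_0$ such that the following holds for large $n$. Fix $\sigma$, a family $\mathcal T$ as above, and a hint with
$$e\kappa\rho^2\ge1+\delta,\qquad \omega_M\ge\log^{C_0}n. \tag{1}$$
Then, for every positive even $r\le10\log n$,
$$\|W_o-\mu_o\|_r\le5m\log^{-3/2}n. \tag{2}$$

*Proof.* See Appendix A.

## IV. Sufficient Conditions for Efficient Matching

### A. Tree Matching Strategy

Give every row and every column an independent uniform color from $[8k^2]$. A tree is *colorful* if its rows have distinct colors and its columns have distinct colors. For each cell $o$, the strategy computes $W_o$ over the colorful $(k,d)$-trees rooted at $o$. It outputs $\hat\sigma(s)=\arg\max_iW_{(s,i)}$. It *succeeds* if $\mathbb P(\hat\sigma=\sigma)\to1$.

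**Theorem 2.** The strategy succeeds with every hint satisfying (1). Its arithmetic cost is that of $n^{o(1)}$ multiplications of $n\times n$ matrices.

*Proof.* See Appendix B.

**Remark 1.** Suppose a labeling is given of which an unknown subset of $\theta n$ labels is correct, as in [7]. Its permutation matrix times $\theta$ is a hint with $\kappa=\theta^2n$. The main condition becomes $e\theta^2n\rho^2\ge1+\delta$.

### B. Arbitrary Ambiguity Sets

**Theorem 3.** There is $C=C(\ell,\delta)$ such that the strategy succeeds from any ambiguity sets of size at most $L$, provided that
$$e\,n\rho^2\ge(1+\delta)L,\qquad \min\{n/L,\ n\rho^2,\ nq\rho\}\ge\log^Cn .$$

*Proof.* See Appendix B.

The sets may be chosen by an adversary who knows $\sigma$ but does not see the edges.

### C. Equiprobable and Unequally Popular Labels

**Theorem 4.** There is $C=C(\ell,\delta)$ such that the strategy succeeds with independent sets if $e\kappa_0\rho^2\ge1+\delta$ and $\min(\omega,\omega_1)\ge\log^Cn$. The $p_i$ need not be known.

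*Proof.* See Appendix B.

**Remark 2.** Suppose the $p_i$ are independent copies of a variable $P\in[\omega'/n,1/\omega']$, where $\omega'\to\infty$. Chebyshev's inequality gives $\kappa_0/\mathbb E(1/P)\to1$ in probability. Efficient matching is therefore governed by the harmonic mean of $P$, whereas the conditions in [1] involve $\mathbb E(P)$.

### D. Symmetrically Correlated Ambiguity Sets

Put $\bar B=(B-p)/\sqrt{p(1-p)}$ and $M=B/(np)$. In addition to the *edge links* above, allow a *list link* between $(s,i)$ and $(t,j)$, with weight $\nu\bar B_{sj}\bar B_{ti}$. The strategy now sums over both types for every link.

**Theorem 5.** Consider symmetric sets with $p=n^{-a}$ for a fixed $0<a<2/3$, and let $q\ge p$. If $(\rho^2+\nu^2)/p$ converges to a finite limit greater than $1/e$, the strategy succeeds, at the same cost.

*Proof.* See Appendix C.

**Remark 3.** The case $\rho=0$ is allowed, so the ambiguity sets alone can determine the labeling. The converse in [1] takes the labeling to be uniform among the consistent ones, which discards this information.

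## V. Necessary Conditions for Low-Degree Matching

For $0\le x<1/e$, let $\gamma(x)<1$ be the smallest solution of $\gamma=xe^\gamma$. The classical expansion of the tree function gives
$$e^{\gamma(x)}=\sum_{v\ge1}\frac{v^{v-2}}{(v-1)!}x^{v-1}. \tag{3}$$

**Theorem 6.** There is an absolute constant $c_0>0$ with the following property. Consider independent or symmetric sets with $\omega\to\infty$, and assume $\min_{x,y}K(x,y)\to0$. If
$$\limsup\ \kappa_0(\rho^2+\nu^2)\le\lambda_*<1/e,$$
then for all $D\le\omega^{c_0}$,
$$\mathsf{Acc}_D\le\big(e^{\gamma(\lambda_*)}+o(1)\big)\kappa_0=o(n).$$

*Proof Outline:* The indicator that a cell is true is replaced by a random variable that has the same correlations with all low-degree functions, but a small norm. The leading terms of that norm are indexed by trees and sum to (3). The complete proof is in Appendix D.

**Remark 4.** Here $\rho\to0$, so the assumption on $K$ holds for positively correlated binary edges of any common density. It also holds for any alphabet when $q$ is bounded below. In the latter case $I(X;Y)\sim\rho^2/2$, and the equiprobable threshold reads $I(X;Y)=p/(2e)$.

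**Theorem 7.** Consider independent sets.

(a) If $\kappa_0\rho^2\to\lambda_*\in(0,1/e)$, $\min(\omega,\omega_1)\ge\log^{10}n$ and $D\to\infty$, then $\mathsf{Acc}_D\ge(e^{\gamma(\lambda_*)}-o(1))\kappa_0$.

(b) Under the hypotheses of Theorem 4, $\mathsf{Acc}_D=n-o(n)$ for $D\ge\log^2n$.

*Proof.* See Appendix E.

## VI. Conclusion

Matching with random ambiguity sets was shown to have a sharp threshold. Above it, a polynomial-time strategy recovers every label. Below it, low-degree polynomials have accuracy $o(n)$. The sufficient condition also holds for worst-case sets. The exponent $c_0$ and the polylogarithmic side conditions were not optimized.

## Appendix A: Proof of Theorem 1

Assume that $\sigma$ is the identity, so that rows and columns are both *points* of $[n]$. Constants $C$ may depend on $\ell,R,\delta$.

**1) The number of trees.** By Prüfer's bijection, $k!\,\alpha_k$ counts the words of length $k-1$ over $[k]$ in which each letter appears fewer than $d$ times. Consider words in which $n_j$ letters appear $j$ times. Take $n_j=\lfloor k/(e\,j!)\rfloor$ for $2\le j<d$, and determine $n_0,n_1$ from $\sum n_j=k$ and $\sum jn_j=k-1$. Then
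$$\alpha_k\ge\frac{(k-1)!}{\prod_jn_j!\,(j!)^{n_j}} .$$
Let $\pi_j=\lim n_j/k$. Stirling's formula gives $\liminf k^{-1}\log\alpha_k\ge-\sum_j\pi_j\log(\pi_jj!)$, which tends to $1$ as $d\to\infty$. Fix $d$ so that $\alpha_k\ge\big(e\frac{1+\delta/2}{1+\delta}\big)^k$ for large $k$. Then
$$m\ge\lambda^k,\qquad m\ge(1+\delta/2)^k\ge\log^4n. \tag{4}$$

**2) Tuples of trees.** Consider a tuple of candidate trees rooted at $o=(s_0,i_0)$. An *occurrence* is a non-root cell of one of the trees, counted separately for each tree. It has two *slots*, its row and its column. The *degree* of a point is the number of slots at it. Points of positive degree other than $s_0,i_0$ are *free*.

Let $N$ be the number of occurrences and $P$ the number of free points, and put $\Delta=N-P$. Two tuples belong to the same *class* if a permutation of the points fixing $s_0$ and $i_0$ carries one to the other.

The independent pairs $(X_{vv'},Y_{vv'})$ are called *blocks*. A link *uses* its two variables. A block is *mixed* if both its variables are used. The tuple is *closed* if no block is used exactly once. Since rows and columns are distinct within a tree, the following holds.

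$(*)$ Each slot at a free point uses a given block at most once. The row slots at that point use one variable of the block, and its column slots use the other.

Occurrences are of three kinds:

- *Private:* it is $(v,v)$, where $v$ is free and has degree two.
- *Twinned:* it is $(s,i)$, where $s\ne i$ are free and have degree two, and the same cell occurs in another tree. That occurrence is its *twin*.
- *Irregular:* all others. Their number is denoted by $u$.

**Lemma 1.** In a closed tuple:

(i) Every free point has degree at least two.

(ii) No private occurrence is adjacent to a twinned one.

(iii) Twins have the same set of neighboring rows.

(iv) Suppose that all roots have degree one and that $T$ has no irregular occurrence. Then either $T$ is true and shares no block with another tree, or $T$ appears twice, is entirely twinned, and its two copies share no block or free point with the rest.

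*Proof.* Part (i) follows from $(*)$, applied to the link to the parent.

For (ii), a link between a private $(v,v)$ and a twinned $(s,i)$ uses a block at $\{v,s\}$. By $(*)$ at $v$, a second use would involve the other variable. By $(*)$ at $s$, it would involve the same variable. So there is no second use.

For (iii), every variable used from a slot of one twin must be used again from the corresponding slot of the other.

For (iv), part (ii) shows that $T$ is entirely private or entirely twinned. In the first case no other tree meets its free points, and closedness at the root link forces $s_0=i_0$. In the second case, (iii) shows that adjacent occurrences have adjacent twins. It also shows that the twins and the root exhaust a single tree, which therefore equals $T$. Each block they use contains one of their free points. ∎

Put $\bar w(T)=w(T)-\mathbf 1(T\text{ true})\,\mathbb Ew(T)$.

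**Lemma 2.** A tuple that is not closed has $\mathbb E\prod w(T)=\mathbb E\prod\bar w(T)=0$. Suppose $\lambda\ge\lambda_0>0$ and $\omega_M\ge1$. For each class of closed tuples, the sums over the class of $|\mathbb E\prod w(T)|$ and of $|\mathbb E\prod\bar w(T)|$ are at most
$$(C\lambda)^N\omega_M^{-u/6},$$
where $C$ may also depend on $\lambda_0$.

*Proof.* Take the singular value decomposition $K=\sum_{h<\ell}\rho_hf_h\otimes g_h$. The functions $f_h,g_h$ have mean zero, variance one and absolute value at most $q^{-1/2}$. Also $\sum\rho_h^2=\rho^2$.

Let $F$ be a product of $a$ of the $f_h$, and $G$ a product of $a'$ of the $g_h$. Put $\eta=\min(1,q+\rho)$. Then $|\mathbb EF(X)G(Y)|\le\theta(a,a')$, where
$$\theta(0,0)=1,\qquad\theta(1,0)=\theta(0,1)=0,\qquad\theta(1,1)=\min(1,\rho),$$
and otherwise $\theta(a,a')=q^{1-(a+a')/2}\eta^{\mathbf 1(aa'>0)}$. This follows from Cauchy–Schwarz and from $|\mathbb EFG|\le|\mathbb EF||\mathbb EG|+\rho\|F\|_2\|G\|_2$.

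Both expectations in the lemma are therefore at most
$$(C\rho)^N\prod_{\text{occurrences}}M_z\prod_{\text{blocks}}\theta(a,a') \tag{5}$$
in absolute value, where $a,a'$ count the uses of the two variables. For $\bar w$, expand the product and use $\rho\,\theta(a-1,a'-1)\le C\theta(a,a')$ for $a,a'\ge1$. This proves the first assertion.

*Structure.* Draw an arc $s\to i$ for each occurrence $(s,i)$. By Lemma 1(i), each weak component has at least as many arcs as free points. Define:

- $c$, the number of components containing neither $s_0$ nor $i_0$;
- $c_2$ and $c_4$, the numbers of these that are a single point of degree two and of degree at least four, respectively;
- $b$, the number of free points with exactly one incoming and one outgoing arc, and no loop;
- $\Delta'=P-2c+c_2+c_4\ge0$.

Note that $c_4\le\Delta$. The number $u$ equals $\Delta$ plus the number of free points in components with irregular arcs. Components that contain a root point or have at least three points hold at most $3\Delta'$ of these. Smaller components with more arcs than points hold at most $2\Delta$. The remaining ones are directed two-cycles, which hold at most $b$. Hence
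$$u\le3(\Delta+\Delta'+b). \tag{6}$$

*The hint.* The sum of $\prod M_z$ over the class is at most $R^N\kappa^c\epsilon^\Delta$. To see this, keep a connected spanning subgraph with exactly one cycle in each of the $c$ components. In the other components keep a spanning forest with one root point per tree. Bound each of the $\Delta$ discarded arcs by $\epsilon$, and sum out leaves at cost $R$ each. A remaining loop sums to $\kappa$. A cycle of length $h\ge2$ sums to at most $\|M\|_F^2\|M\|_{\rm op}^{h-2}\le\kappa R^{h-2}$.

*The edges.* Let $E$ be the number of used blocks and $E'$ the number of mixed ones. Every free point is connected to a root point through used blocks, so $E\ge P$. Applying this separately to the $X$-variables and the $Y$-variables gives
$$E+E'\ge P+c_2+b+c_4,$$
since at least $c_2+b+c_4$ free points are both rows and columns.

At each of the $c_2+b$ points with one slot of each kind, the parent link of the row slot uses a block with $(a,a')=(1,1)$. These blocks are distinct, because their $Y$-variables are used only once. Since $q\le\eta\le1$,
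$$\prod\theta\le q^{E-N}\eta^{E'-c_2-b}\rho^{c_2+b}\le q^{-\Delta}\eta^{c_4}\rho^{c_2+b}.$$

Substitute $2c=N-\Delta-\Delta'+c_2+c_4$. The sum of (5) over the class is then at most
$$C^N\lambda^{(N+\Delta+c_2+b+c_4)/2}\Big(\frac{\epsilon}{\kappa q\rho}\Big)^{\Delta-c_4}\Big(\frac{\epsilon\eta}{\kappa q\rho^2}\Big)^{c_4}\kappa^{-(\Delta'+b)/2}.$$
The exponent of $\lambda$ is at most $N$, and both fractions are at most $2/\omega_M$. Now apply (6). ∎

**3) Counting classes.** Let $U_{r'}$ be the sum of $|\mathbb E\prod\bar w(T)|$ over the closed $r'$-tuples of $(k,d)$-trees in which every tree has an irregular occurrence. Here $r'\le r$, $N=r'k$ and $u\ge r'$. The class of such a tuple is determined by the following data:

- The shape of each tree, with the neighbors of each cell ordered by row. There are at most $(4d)^k$ choices per tree.
- The kind of each occurrence.
- For each slot of an irregular occurrence, the root point or first slot with which it coincides.
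- The twin of each twinned occurrence whose parent is irregular or the root. There are at most $du+r'$ such occurrences.

Indeed, by Lemma 1 every other twinned occurrence has a twinned parent, and its twin is the neighbor of equal rank of the parent's twin. So there are at most $(12d)^N(2N+2)^{(d+3)u}$ classes.

Since $C^k=\log^{O(1)}n$, Lemma 2 and (4) give, for $C_0$ large enough,
$$U_{r'}\le(C\lambda)^{r'k}\sum_{u\ge r'}\big(\omega_M^{-1/6}\log^{2d+6}n\big)^u\le(m/\log^2n)^{r'}\qquad(r'\ge1). \tag{7}$$

**4) The moment.** Expand $(W_o-\mu_o)^r=(\sum_T\bar w(T))^r$. A true tree that shares no block with the others makes a term vanish. By Lemma 1(iv), every other closed tuple splits into independent parts: some identical pairs, and a tuple of the kind counted by $U_{r'}$.

The variables of an entirely twinned tree lie in distinct blocks. So an identical pair contributes $\rho^{2k}\prod M_z^2$, and the sum of this over trees is at most $m$. With $U_0=1$ and $Z$ standard normal,
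$$\mathbb E(W_o-\mu_o)^r\le\sum_j\binom r{2j}(2j-1)!!\,m^jU_{r-2j}\le\mathbb E\big(\sqrt m\,Z+m/\log^2n\big)^r .$$
Hence $\|W_o-\mu_o\|_r\le\sqrt{rm}+m/\log^2n$, and (4) gives (2). ∎

## Appendix B: Proofs of Theorems 2–4

**Theorem 2.** Consider the hint weight on the true cells of a given row color or column color. It has mean $\kappa/(8k^2)$ and variance at most $\epsilon\kappa/(8k^2)$. Since $\kappa/\epsilon\ge\omega_M/\ell$, Chebyshev's inequality shows that with probability $1-o(1)$ all these weights are at most $\kappa/(4k^2)$.

Fix such a coloring and a true root. Choosing the other true cells one at a time gives $\mu_o\ge m(1-\frac1{2k})^k\ge m/2$. For other roots $\mu_o=0$. Apply (2) with $r=2\lceil\log n\rceil$, Markov's inequality and a union bound. With probability $1-o(1)$, $|W_o-\mu_o|\le m/8$ for all $n^2$ cells, and then $\hat\sigma=\sigma$.

For the cost, let $F_{A,A',h}(o)$ be the total weight of colorful trees rooted at $o$ with root degree $h$ and maximum degree at most $d$, whose non-root cells use exactly the row colors $A$ and the column colors $A'$. For $h=0$ it is $\mathbf 1(A=A'=\emptyset)$. Denote the colorings by $\chi,\chi'$. If $\chi(s)\notin A$ and $\chi'(i)\notin A'$, then
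$$F_{A,A',1}(s,i)=\sum_{\chi(t)\in A,\ \chi'(j)\in A'}K(X_{ij},Y_{st})\,M_{tj}\sum_{h<d}F_{A\setminus\chi(t),\,A'\setminus\chi'(j),\,h}(t,j).$$
Otherwise this entry is zero. The singular value decomposition of $K$ evaluates the formula with $O(\ell)$ matrix products. For $h\ge2$, entrywise,
$$F_{A,A',h}=\frac1h\sum_{A_1\subseteq A,\ A_1'\subseteq A'}F_{A_1,A_1',1}\,F_{A\setminus A_1,A'\setminus A_1',h-1}.$$
Finally $W=\sum_{|A|=|A'|=k}F_{A,A',1}$. There are $k^{O(k)}=n^{o(1)}$ matrix operations in total. ∎

**Theorem 3.** Choose a constant $R\ge2$ with $(1-1/R)^2(1+\delta)\ge1+\delta/2$. Discard the labels that lie in more than $RL$ sets. There are at most $n/R$ of them. For the remaining labels put $M_{si}=(1-1/R)B_{si}/L$. Then
$$\kappa\ge(1-1/R)^2n/L\ge\|M\|_F^2,\qquad\kappa/\epsilon\ge n/2 .$$
Theorem 2 applies with $\delta/2$. ∎

**Theorem 4.** Let $\xi=\log^{-2}n$ and
$$M_{si}=(1-\xi)B_{si}/(np_i). \tag{8}$$
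Suppose $\omega\ge\log^{10}n$. By Chernoff bounds, outside an event of probability $e^{-\sqrt\omega}$, every column sum of $B$ is $(1\pm\xi)np_i$ and every row sum of $M$ is at most $3$. Then $M$ is a hint with $R=3$, $\kappa=(1-\xi)\kappa_0$ and $\epsilon=(1-\xi)/(n\min_ip_i)$. Moreover $\omega_M\ge\min(\omega,\omega_1)/3$, so Theorem 2 applies with $\delta/2$.

If the $p_i$ are unknown, use $M_{si}=B_{si}/\sum_tB_{ti}$. This matrix has $\|M\|_F^2=\kappa$, and on the same event it agrees with (8) up to factors $1+o(1)$. ∎

## Appendix C: Proof of Theorem 5

Follow Appendix A with $\kappa=1/p$ and $\lambda=(\rho^2+\nu^2)/p$. Links now carry types, and expectations are also over $B$.

The pairs $(B_{vv'},B_{v'v})$ are additional blocks. A list link uses its two variables, and an occurrence $(s,i)$ with $s\ne i$ uses its *own variable* $B_{si}$. The constants $B_{vv}=1$ are not counted as used. A tuple is closed if every block used by a link is used at least twice. Other tuples contribute zero.

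Property $(*)$ still holds, and so does Lemma 1, with the same proof. In part (iii), the row across a list link is read from the variable at the column slot. Identical pairs again contribute at most $m$ in total. The bound on $\mu_o$ and the recursion in Appendix B also carry over, because a list link acts on a matrix $F$ as $\nu\bar BF^{\mathsf T}\bar B$. It remains to prove the final bound in (7).

Give each used block the value $1$, or $3/2$ if it is mixed. A block of value $\varphi$ with $h$ uses by links contributes a moment of at most $C^{h+1}p^{\varphi-h/2}$. For edge blocks this follows from the formula for $\theta$, since $q\ge p$ and $\rho=O(\sqrt p)$. For list blocks it follows from $|\bar B|\le Cp^{-1/2}(B+p)$ and $\nu=O(\sqrt p)$. Also $|\bar B_{vv}|\le p^{-1/2}$. Deleting a true link from a block and multiplying by $\sqrt p$ does not increase these bounds, so centering is handled as before.

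Let $\Phi$ be the total value and $\Xi=\Phi-3P/2$. The sum over a class is at most
$$C^Nn^P(np)^{-N}p^{N/2}p^{\Phi-N}=C^N(np^{3/2})^{-\Delta}p^{\Xi}. \tag{9}$$
We show that $\Xi\ge0$ and $\Delta+\Xi\ge r'/34$.

Add the occurrences one at a time, parents first, each with its parent link and its own variable.

- With two new free points, it opens three blocks.
- If it is $(v,v)$ with $v$ new, it adds value at least $3/2$.
- If it is $(s,i)$ with $s\ne i$ and exactly one new point, it opens at least two blocks.

So $\Xi$ never decreases. At a point counted by $b$, the later of its two occurrences increases $\Xi$ by at least $1/2$. Indeed, either it falls in the third case, or it has no new point and its own variable opens a block or makes one mixed. Hence $b\le4\Xi$.

Call an occurrence *heavy* if it meets a root point, a point of degree at least three, or a point counted by $b$. The number $H$ of heavy occurrences is at most $6\Delta+2b$. Call any other occurrence *lonely* if it has an own variable that is used only once, and let $H'$ be their number.

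Divide the value of each block equally among its uses. By $(*)$, an occurrence that is not heavy receives at least $3/2$ through its parent link and own variable. A lonely one receives at least $2$. So $\Phi\ge\frac32(N-H)+H'/2$, which gives
$$H+H'\le4H+2\Xi\le34(\Delta+\Xi).$$

Every tree with an irregular occurrence contains a heavy or lonely one. To see this, let $z=(s,i)$ be an irregular occurrence nearest the root, with parent $(t,j)$, and suppose $z$ is neither heavy nor lonely. Let $z_1$ be the other occurrence in row $s$, and $z_2$ the other occurrence in column $i$. They differ because $z$ is not twinned. The second use of $B_{si}$ is therefore a list link $z_1z_2$ in another tree $T'$.

The two variables of the parent link of $z$ are also used again, one from $z_1$ and one from $z_2$. So $T'$ has a cell in row $t$ and a cell in column $j$. Since $(t,j)$ is the root, private or twinned, both cells must equal $(t,j)$. This cell is then adjacent to both $z_1$ and $z_2$, so $T'$ contains a triangle, a contradiction.

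Thus $r'\le H+H'$. Both $np^{3/2}$ and $1/p$ are positive powers of $n$, so (9) is $n^{-\Omega(r')}$. There are at most $(CN)^{3N}=n^{o(r')}$ classes, and $U_{r'}\le(m/\log^2n)^{r'}$ follows. ∎

## Appendix D: Proof of Theorem 6

By monotonicity, take $D=\lfloor\omega^{c_0}\rfloor\to\infty$. Constants $C$ are now absolute. Note that $\omega\le\kappa_0\le n/\omega$. Write $p_z=p_i$ for $z=(s,i)$. Optimizing over scalar multiples of $f$ gives
$$\mathsf{Acc}_D=\sum_o\ \sup_{\deg f\le D}\frac{\mathbb E[f\,\mathbf 1(o\in\sigma)]^2}{\mathbb Ef^2}. \tag{10}$$

**1) Diagrams.** Under the measure $\mathbb Q$, let all observed variables be independent, with laws $P_X$, $P_Y$ and Bernoulli$(p_z)$. A *mark* at the cell $z$ has weight $B_z/p_z-1$. Links are edge links and, for symmetric sets, also list links.

Given $\sigma$, the density $\Lambda_\sigma$ of the data with respect to $\mathbb Q$ is the product of $(1+\text{weight})$ over all marks and links whose cells lie in $\sigma$. These factors involve disjoint sets of variables.

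A *diagram* $\Gamma$ is a set of marks and links in which no variable appears twice. Define:

- $S(\Gamma)$, its set of variables;
- $V(\Gamma)$, its set of cells, and $\bar V(\Gamma)=V(\Gamma)\cup\{z:B_z\in S(\Gamma)\}$;
- $\phi_\Gamma$, the product of its weights.

Under $\mathbb Q$, the function $\phi_\Gamma$ has mean zero in each of its variables. So diagrams with different sets $S$ are orthogonal. Also, $\phi_\Gamma$ is orthogonal to every function of degree at most $D$ when $|S(\Gamma)|>D$. Write $\Gamma'\sqsubseteq\Gamma$ if $\Gamma'$ is a union of connected components of $\Gamma$, together with their marks.

**2) The certificate.** Fix $o$. For $|S(\Gamma)|\le D$, define $a_\Gamma$ by the triangular system
$$\sum_{\Gamma'\sqsubseteq\Gamma}a_{\Gamma'}\,\mathbb P\big(\sigma\cap\bar V(\Gamma')=\emptyset,\ \sigma\supseteq V(\Gamma\setminus\Gamma')\big)=\mathbb P\big(\sigma\supseteq V(\Gamma)\cup\{o\}\big). \tag{11}$$
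Its diagonal entries are at least $1-2D/n$. Let $\Lambda_\sigma^\Gamma$ be $\Lambda_\sigma$ without the factors that involve a variable of $S(\Gamma)$. Put
$$G_\sigma=\sum_{\Gamma:\ |S(\Gamma)|\le D,\ \bar V(\Gamma)\cap\sigma=\emptyset}a_\Gamma\,\phi_\Gamma\,\Lambda_\sigma^\Gamma .$$

Expand $\Lambda_\sigma^\Gamma$ into diagrams. Their cells lie in $\sigma$, so they share neither a cell nor a variable with $\Gamma$. By (11), the averages over $\sigma$ of $G_\sigma$ and of $\mathbf 1(o\in\sigma)\Lambda_\sigma$ have the same coefficient on every diagram with at most $D$ variables. Therefore
$$\mathbb E[f\,\mathbf 1(o\in\sigma)]=\mathbb E_\sigma\mathbb E_{\mathbb Q}[fG_\sigma]\qquad(\deg f\le D).$$

Let $1/\beta$ be the least possible value of a link factor. The hypotheses give $\beta\to1$. No mark factor is ever deleted, so $G_\sigma$ vanishes wherever $\Lambda_\sigma$ does. By Cauchy–Schwarz, the term of $o$ in (10) is at most $\mathbb E_\sigma\mathbb E_{\mathbb Q}[G_\sigma^2/\Lambda_\sigma]$.

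Fix $\sigma$. Let $H_{\mathcal R}$ be the sum of the terms $a_\Gamma\phi_\Gamma$ whose set of deleted factors is $\mathcal R$. The cross terms of $\mathbb E_{\mathbb Q}[G_\sigma^2/\Lambda_\sigma]$ vanish. Indeed, a factor in $\mathcal R\setminus\mathcal R'$ cancels against the denominator, and its variables then appear only in $H_{\mathcal R}$, which has mean zero in them. A diagonal term is at most $\beta^{|\mathcal R|}\mathbb E_{\mathbb Q}H_{\mathcal R}^2$. Since $|\mathcal R|\le|S|$, orthogonality gives
$$\mathsf{Acc}_D\le\sum_o\sum_{|S|\le D}\beta^{|S|}\Big(\sum_{\Gamma:S(\Gamma)=S}|a_\Gamma|\,\|\phi_\Gamma\|_{L^2(\mathbb Q)}\Big)^2. \tag{12}$$

**3) Parameters of a diagram.** Regard the links as a multigraph on $V^+=V(\Gamma)\cup\{o\}$. Its *clusters* are the components obtained when cells that share a row or column are also joined. Define:

- $v=|V^+|$;
- $k$ and $h$, the numbers of components and of clusters that do not contain $o$;
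- $x$, the cycle rank, so that there are $v-1-k+x$ links;
- $y$, the number of unmarked cells of $V^+$;
- $g=2v-\#\{\text{rows of }V^+\}-\#\{\text{columns of }V^+\}$.

Then $k\le g+h$. The *defect* is $\partial=g+h+x+y$.

**Lemma 3.** Uniformly in $o$ and $\Gamma$,
$$|a_\Gamma|\le(1+o(1))\,n^{-v}(4D)^{2k}(D^3/n)^{h/2}.$$

*Proof.* For a set $U$ of cells and complex $\zeta$, put
$$\pi_\zeta(U)=\mathbf 1(U\text{ has distinct rows and distinct columns})\ n^{-|U|}\prod_{0\le j<|U|}(1-j\zeta)^{-1}.$$
At $\zeta=1/n$ this is $\mathbb P(\sigma\supseteq U)$. Write the probability on the left of (11) as
$$\sum_{T\subseteq\bar V(\Gamma')}(-1)^{|T|}\pi_\zeta\big(V(\Gamma\setminus\Gamma')\cup T\big),$$
and write the right side as $\pi_\zeta(V^+)$. This defines a system $A(\zeta)a(\zeta)=r(\zeta)$, indexed by the unions of components of $\Gamma$. We bound its solution on a disc and then show that it vanishes to high order at zero.

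Let $|\zeta|\le D^{-3}$. The products in $\pi_\zeta$ are $1+O(1/D)$. The displayed sum vanishes if $\bar V(\Gamma')$ meets $V(\Gamma\setminus\Gamma')$. Otherwise its modulus is at most $(1+o(1))n^{-|V(\Gamma\setminus\Gamma')|}$. The diagonal entries are $1+o(1)$. So $a(\zeta)$ is analytic, and $\tilde a_\Gamma=n^{v(\Gamma)}a_\Gamma$ satisfies
$$\tilde a_\emptyset=1,\qquad|\tilde a_\Gamma|\le2\Big(1+\sum_{\Gamma'\sqsubseteq\Gamma,\ \Gamma'\ne\Gamma}|\tilde a_{\Gamma'}|\Big).$$
By induction, $|\tilde a_\Gamma|\le(4j)^j$ when $\Gamma$ has $j\ge1$ components. Since $j\le\min(k+1,D)$, this is at most $(4D)^{2k}$ if $k\ge1$. If $k=0$ and $\Gamma\ne\emptyset$, the only other term is $\Gamma'=\emptyset$. It carries an extra factor $1/n$, so $|\tilde a_\Gamma|\le1+o(1)$.

Let $P_j(N)$ be the coefficient of $\zeta^j$ in $\prod_{0\le i<N}(1-i\zeta)^{-1}$. The recursion $P_j(N+1)-P_j(N)=NP_{j-1}(N+1)$ shows that $P_j$ is a polynomial of degree at most $2j$.

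Different clusters have disjoint rows and columns. So $A(0)=\bigotimes_cA_c$ and $r(0)=\bigotimes_cr_c$ factor over the clusters. Write $|U|$ as a sum over clusters and expand $P_j(|U|)$. Each monomial involves at most $2j$ clusters. Hence the coefficients of $\zeta^j$ in $A$ and $r$ are linear combinations of tensor products in which at most $2j$ factors are changed.

Now expand $A(\zeta)^{-1}r(\zeta)$ in a Neumann series around $A(0)$. Its coefficient of $\zeta^j$ is a linear combination of tensor products in which all but at most $2j$ factors equal $A_c^{-1}r_c$. For a cluster not containing $o$, the vector $r_c$ is the column of $A_c$ indexed by the empty diagram. So $A_c^{-1}r_c$ is supported on the empty diagram.

The coefficient of $\zeta^j$ in $a_\Gamma(\zeta)$ therefore vanishes when $2j<h$. The Schwarz lemma at $\zeta=1/n$ completes the proof. ∎

**Lemma 4.** Given $o$ and $S$, at most $D^{C\partial}$ diagrams have $S(\Gamma)=S$ and defect $\partial$.

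*Proof.* Call a cell of $V^+$ *crowded* if it shares a row or column with another. Let $Z$ consist of $o$, one cell from each other component, the crowded cells, the unmarked cells, and the ends of the $x$ links outside a spanning forest.

Whenever a path or cycle of length two or three has its ends in $Z$ and its interior outside $Z$, add the interior to $Z$. Each addition increases the number of links inside $Z$ minus $|Z|$, and this difference never exceeds $x-1$. So finally $|Z|=1+O(\partial)$, and $Z$ spans $O(\partial)$ links.

The rows and columns of the cells of $Z\setminus\{o\}$ appear in $S$. Hence $Z$, its marks and its internal links can be specified in at most $D^{C\partial}$ ways. If $\partial=0$, there is nothing to specify.

The rest is recovered by exploration. Let $(s,i)$ be a known cell. Let $t\ne s$ and $j\ne i$ be a row and a column not used by $Z$. We claim that $\Gamma$ has a link of a given type between $(s,i)$ and $(t,j)$ exactly when $S$ contains $B_{tj}$ and both variables of that link.

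Necessity holds because cells outside $Z$ are marked. For sufficiency, let $z_1$ and $z_2$ be the unique cells in row $t$ and in column $j$. They lie outside $Z$. Since $B_{tj}\in S$, they are equal or linked.

Neither $(s,j)$ nor $(t,i)$ is a cell of $\Gamma$, because it would be crowded. So the other two variables belong to links. These links join $z_1$ and $z_2$ to cells in row $s$ or column $i$. Those cells lie in $Z$ if $(s,i)\in Z$, and equal $(s,i)$ otherwise.

If the two links were distinct, there would be either a path or cycle of the kind used to enlarge $Z$, or a cycle outside $Z$. Both are impossible. So they are one link, and it joins $(s,i)$ to $(t,j)$. Every component meets $Z$, so the exploration recovers $\Gamma$. ∎

**4) Summation.** Apply Cauchy–Schwarz to the inner sum in (12) with the weights $D^{-(C+1)\partial}$. By Lemma 4 these weights sum to $1+O(1/D)$ at most. With Lemma 3 and a larger $C$,
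$$\mathsf{Acc}_D\le(1+o(1))\sum_{o,\Gamma}D^{C\partial}\,n^{-2v-h}\,\beta^{|S(\Gamma)|}\,\|\phi_\Gamma\|_{L^2(\mathbb Q)}^2 .$$

Fix $\lambda'\in(\lambda_*,1/e)$ and put $\tau=\lambda'/\kappa_0$. For large $n$, $\beta^2(\rho^2+\nu^2)\le\tau\le1/\omega$. Fix $(v,k,g,h,x,y)$, and list $V^+$ starting from $o$. Each pair $(o,\Gamma)$ has $(v-1)!$ such listings. The sum is bounded in three parts.

*Shape.* A link multigraph arises from a spanning tree by deleting $k$ links and adding $x$. So there are at most $v^{v-2}v^{k+2x}$ of them. There are at most $v^y$ choices of unmarked cells and $(2v^2)^g$ patterns of repeated rows and columns.

*Links.* Summing over link types, and including their factors $\beta^2$, gives at most
$$\tau^{v-1-k+x}\le\tau^{v-1}\omega^{-x}(\kappa_0/\lambda')^{g+h}.$$

*Cells.* Including its factor $n^{-2}$, a marked cell contributes at most $\beta w_z$, where $w_z=1/(n^2p_z)$. An unmarked cell contributes $n^{-2}\le w_z/\omega$. The sum of $w_z$ over all cells is $\kappa_0$. Over one row or column it is at most $1/\omega=\kappa_0(\kappa_0\omega)^{-1}$. A single $w_z$ is at most $1/(n\omega)\le\kappa_0(\kappa_0\omega)^{-2}$. So the cells contribute at most $(\beta\kappa_0)^v\omega^{-y}(\kappa_0\omega)^{-g}$.

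Finally, $n^{-h}\le(\kappa_0\omega)^{-h}$ and $v\le D+1$. Multiplying these bounds gives
$$\mathsf{Acc}_D\le(1+o(1))\,\kappa_0\sum_{v\ge1}\frac{v^{v-2}}{(v-1)!}(\beta\lambda')^{v-1}\sum_{\partial\ge0}(\partial+1)^5\Big(\frac{D^C}{\lambda'\omega}\Big)^\partial .$$
For small $c_0$ the last sum tends to one. Use (3) and let $\lambda'\downarrow\lambda_*$. ∎

## Appendix E: Proof of Theorem 7

Use the matrix (8), which is linear in $B$. Since $|K|\le1/q=O(n)$, the polynomials below are bounded by $e^{O(\log^3n)}$. The event that (8) is not a hint has probability at most $e^{-\sqrt\omega}$, so its contribution is negligible. Condition on $\sigma$ and $B$ outside this event.

**(a)** Here $\omega_M\to\infty$. Fix $k$, and let $Z_o$ be the total weight of all candidate trees rooted at $o$ with at most $k$ links. Put $f_o=M_oZ_o$, which has degree at most $3k+1$. Let $\Sigma_k$ be the sum of the first $k+1$ terms of (3) at $\lambda_*$.

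Single trees and pairs of trees fall into boundedly many classes. By Lemma 2, each class contributes $O(1)$, and those with an irregular occurrence contribute $o(1)$. For the other classes, apply Lemma 1(iv) to the branches at the root. This gives two conclusions:

- At a true root, only true trees contribute to the mean, up to $o(1)$. So $\mathbb EZ_o=\Sigma_k+o(1)$ and $\mathbb EZ_o^2=O(1)$.
- At any other root, only identical pairs contribute to the second moment, up to $o(1)$. So $\mathbb EZ_o^2\le\Sigma_k+o(1)$.

Therefore
$$\sum_o\mathbb E\big[2f_o\mathbf 1(o\in\sigma)-f_o^2\big]\ge2\kappa\Sigma_k-\kappa\Sigma_k-O(\epsilon\kappa)-o(\kappa)=(\Sigma_k-o(1))\kappa_0 .$$
Let $k\to\infty$.

**(b)** Form $W_o$ from all $(k,d)$-trees. At a true root, $\mu_o=(1-O(k^2\epsilon/\kappa))m$. Put $r=\lceil2\log n\rceil$ and $f_o=(W_o/m)^r$. This has degree at most $3kr\le\log^2n$. By Theorem 1,
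$$\|W_o/m-\mathbf 1(o\in\sigma)\|_{2r}\le\zeta=O(\log^{-3/2}n).$$
A true cell thus has $\|f_o-1\|_2\le(1+\zeta)^r-1=o(1)$. Any other cell has $\mathbb Ef_o^2\le\zeta^{2r}\le n^{-3}$. The total error is $o(n)$. ∎

## References

[1] M. Shariatnasab, F. Shirani, S. Garg, and E. Erkip, "On graph matching using generalized seed side-information," arXiv:2102.06267.

[2] Y. Wu, J. Xu, and S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching," *IEEE Trans. Inf. Theory*, 2022.

[3] C. Mao, Y. Wu, J. Xu, and S. H. Yu, "Random graph matching at Otter's threshold via counting chandeliers," arXiv:2209.12313.

[4] J. Ding and Z. Li, "A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation," arXiv:2306.00266.

[5] J. Ding, H. Du, and Z. Li, "Low-degree hardness of detection for correlated Erdős–Rényi graphs," arXiv:2311.15931.

[6] E. Mossel and J. Xu, "Seeded graph matching via large neighborhood statistics," arXiv:1807.10262.

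[7] L. Yu, J. Xu, and X. Lin, "Graph matching with partially-correct seeds," arXiv:2004.03816.

[8] Z. Wang, W. Wang, and L. Wang, "Efficient algorithms for attributed graph alignment with vanishing edge correlation," arXiv:2308.09210.

[9] M. H. Ahmad Yarandi and L. Ganassali, "Sharp statistical thresholds for attributed Gaussian graph matching," arXiv:2603.23305.

[10] D. Huang, C. Tian, and P. Yang, "Attributed network alignment: Statistical limits and efficient algorithm," arXiv:2604.04365.

[11] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," arXiv:2008.02269.

[12] B. Even, C. Giraud, and N. Verzelen, "Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables," arXiv:2507.07946.

[13] B. Even and L. Ganassali, "Statistical-computational gap in multiple Gaussian graph alignment," arXiv:2512.00610.

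[14] Y. Deshpande and A. Montanari, "Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time," *Found. Comput. Math.*, 2015.

[15] B. Hajek, Y. Wu, and J. Xu, "Submatrix localization via message passing," *J. Mach. Learn. Res.*, 2018.

[16] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," arXiv:2502.14407.

[17] V. Féray, "Weighted dependency graphs," *Electron. J. Probab.*, 2018.

[18] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, 1995.
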